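# The Price of Noise in Source Coding with Block-Feedforward

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a source with in-block memory, noiseless block-feedforward reduces the optimization over decoder codetrees to a minimization of directed information. This paper asks how much rate is lost when the fed-forward symbols pass through a memoryless channel that the encoder does not observe. For finite alphabets and additive distortion, the loss in the rate-distortion Lagrangian is at most a single-letter constant times the equivocation of the channel, for every source and block length. For symmetric channels with vanishing noise, the constant is optimal at all but countably many slopes.

For binary sources, Hamming distortion and crossover probability $\epsilon\to0$, the worst-case rate loss at a fixed distortion $D\in(0,1/2)$ is asymptotic to $c_Dh(\epsilon)$, with an explicit $c_D>2$. The worst case over all $D$ is asymptotic to $\frac18\epsilon\log_2^2(1/\epsilon)$ bits. In contrast, for arbitrary action-independent binary side information the worst-case Lagrangian loss has order $\sqrt{h(\epsilon)}$, and with actions the worst-case loss does not vanish.

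## I. Introduction and System Model

Consider a decoder that reconstructs a source sequentially and, after each estimate, observes the symbol it has just estimated. This is source coding with feedforward [2]–[4]. Simeone [1] studied the version in which both the source memory and the feedforward are confined to blocks of $L$ symbols. He obtained it as a special case of a model with causally controllable side information, whose rate-distortion function is a minimum over random codetrees. With noiseless feedforward, this minimum reduces to a directed-information formula.

We ask how far that formula is from the optimal rate when the feedforward is noisy. The codetree characterization remains valid, but it has doubly exponentially many unknowns and offers no direct answer. One wrong symbol puts the decoder on a wrong branch for the rest of the block. Hence, at symbol error probability $\epsilon$, the obvious bound on the extra distortion has order $L\epsilon$. Nor can the decoder simply remove the noise by Slepian–Wolf coding, since it cannot wait.

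We bound the loss independently of $L$ and of the source, and find the best constant for small symmetric noise. The main observation is that an optimal codetree leaves the decoder with a margin at every node. A decoder that often makes the wrong decision must then be learning quickly which branch is right, and the total amount it has to learn is bounded by the equivocation of the channel.

To our knowledge, no bound on this loss that is uniform in the source and vanishes with the noise was previously known. The delayed side information in [5] is available to the encoder, while [6] treats memoryless pairs of source and side information. Prediction from a noisy past, without an encoder, is studied in [7], [8]. We borrow from [8] the general device of bounding a cumulative excess loss by an information quantity. The margin property that we use is the *central condition* of statistical learning, where it is known to yield fast rates [9].

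*Notation*: Rates are in nats unless stated otherwise. We write $h$ for the binary entropy, $a*b=a(1-b)+b(1-a)$ and $\Lambda=\ln(1/\epsilon)$. The Donsker–Varadhan (DV) inequality is $E_P f\le \mathrm{KL}(P\|Q)+\ln E_Qe^f$.

### A. System Model

All alphabets are finite. The system is specified as follows.

- The **source** consists of i.i.d. blocks $X^L$ with an arbitrary distribution $P$ on $\mathcal X^L$.
- The **feedforward channel** $K(s|x)$ is memoryless and maps $X_i$ to $S_i$. Within each block, the side information $Y_1$ is blank and $Y_i=S_{i-1}$ for $i\ge2$.
- The **encoder** observes all the source blocks, but no channel outputs. The **decoder** uses the message and, causally, the side information.
- The **distortion** of a block is $\sum_i d(x_i,\hat x_i)$, where $0\le d\le\bar d$.

A codetree $\mathbf u$ is a collection of maps $u_i:\mathcal S^{i-1}\to\hat{\mathcal X}$, $i=1,\dots,L$. By [1, Prop. 1 and Sec. III-B], the rate-distortion function is
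$$R_K(D)=\frac1L\min I(X^L;\mathbf U),\tag{1}$$
where the minimum is over random codetrees such that $\mathbf U-X^L-S^L$ is a Markov chain and $\sum_iE\,d(X_i,U_i(S^{i-1}))\le LD$.

The subscript $0$ denotes the noiseless channel. The subscript $\epsilon$ denotes the symmetric channel that, with probability $\epsilon$, replaces its input by a uniformly chosen different letter. By [1, Cor. 2],
$$R_0(D)=\frac1L\min I(\hat X^L\to X^L),$$
where the minimum is over $P(\hat x^L|x^L)$ meeting the distortion constraint. We have $R_K\ge R_0$, because a decoder with clean symbols can simulate $K$.

## II. Main Results

We first define the constant that governs the loss. We then prove the upper bound and state its converse.

### A. Equivalent Formulation

The convex function $R_K$ is determined by its Lagrangian
$$F_K(\lambda)=\min_D\,[R_K(D)+\lambda D],\qquad\lambda>0.$$

For a distribution $p$ on $\mathcal X$, let $\ell(p)=\min_aE_p\,d(X,a)$. Let $\mathcal M_\lambda$ be the set of $p$ for which some $a\in\hat{\mathcal X}$ satisfies the central condition
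$$E_p\,e^{-\lambda[d(X,b)-d(X,a)]}\le1\quad\text{for all }b\in\hat{\mathcal X}.\tag{2}$$
By Jensen's inequality, such an $a$ attains $\ell(p)$, and $\mathcal M_\lambda$ shrinks as $\lambda$ grows.

For a random distribution $\pi$ taking finitely many values, define
$$g(\pi)=\ell(E\pi)-E\ell(\pi),\qquad \mathcal I(\pi)=H(E\pi)-EH(\pi).$$
These are the increases in distortion and in entropy caused by not knowing $\pi$. Let $c(\lambda)$ be the least $c\ge0$ such that
$$\lambda g(\pi)\le c\,\mathcal I(\pi)\quad\text{whenever }\pi\text{ takes values in }\mathcal M_\lambda.\tag{3}$$
It depends only on $d$ and $\lambda$, and $c(\lambda)/\lambda$ is non-increasing.

**Lemma 1.** $c(\lambda)\le4+8\lambda\bar d$.

*Proof:* See Appendix A. ∎

**Lemma 2.** Let $\mathbf U$ attain $F_0(\lambda)$. For every pair $(\mathbf u,x^{i-1})$ of positive probability, the distribution $P_{X_i|\mathbf u,x^{i-1}}$ satisfies (2) with $a=u_i(x^{i-1})$.

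*Proof:* For the noiseless channel, (1) is an ordinary rate-distortion problem with distortion $\rho(x^L,\mathbf u)=\sum_id(x_i,u_i(x^{i-1}))$. Let $Q$ be the law of $\mathbf U$ and $Z(x^L)=\sum_{\mathbf u}Q(\mathbf u)e^{-\lambda\rho(x^L,\mathbf u)}$. The standard optimality conditions [10, Sec. 2.5] state that
$$P(x^L|\mathbf u)=\frac{P(x^L)e^{-\lambda\rho(x^L,\mathbf u)}}{Z(x^L)},\qquad\sum_{x^L}\frac{P(x^L)e^{-\lambda\rho(x^L,\mathbf u')}}{Z(x^L)}\le1\tag{4}$$
for every $\mathbf u$ with $Q(\mathbf u)>0$ and every codetree $\mathbf u'$. Hence
$$E\big[e^{-\lambda[\rho(X^L,\mathbf u')-\rho(X^L,\mathbf u)]}\,\big|\,\mathbf U=\mathbf u\big]\le1.$$
Let $\mathbf u'$ agree with $\mathbf u$ except that $u_i'(x^{i-1})=b$. The exponential equals one unless $X^{i-1}=x^{i-1}$, so (2) follows. ∎

### B. Bounds on the Rate Loss

**Proposition 1.** For all $L$, $P$, $K$ and $\lambda>0$,
$$0\le F_K(\lambda)-F_0(\lambda)\le c(\lambda)\,\frac1L\sum_{i=1}^LH(X_i|S_i).$$

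*Proof:* Let $\mathbf U$ attain $F_0(\lambda)$, and define the random distributions
$$p_i=P_{X_i|\mathbf U,X^{i-1}},\qquad q_i=P_{X_i|\mathbf U,S^{i-1}}.$$
By Lemma 2, $p_i\in\mathcal M_\lambda$, and the noiseless distortion is $D_0=\frac1L\sum_iE\ell(p_i)$.

Let the noisy decoder output a letter attaining $\ell(q_i)$. This defines a codetree that is a function of $\mathbf U$ and has distortion $D_K=\frac1L\sum_iE\ell(q_i)$. Therefore
$$R_K(D_K)\le \tfrac1L I(X^L;\mathbf U).\tag{5}$$

The Markov chain $S^{i-1}-(\mathbf U,X^{i-1})-X_i$ gives $q_i=E[p_i|\mathbf U,S^{i-1}]$. Applying (3) conditionally on $(\mathbf U,S^{i-1})$ and summing over $i$, we obtain
$$L\lambda(D_K-D_0)\le c(\lambda)\Big[\sum_iH(X_i|\mathbf U,S^{i-1})-H(X^L|\mathbf U)\Big].\tag{6}$$
Since $K$ is memoryless,
$$\sum_iI(X_i;S_i|\mathbf U,S^{i-1})=I(X^L;S^L|\mathbf U)\le H(X^L|\mathbf U).$$
Rearranging,
$$\sum_iH(X_i|\mathbf U,S^{i-1})-H(X^L|\mathbf U)\le\sum_iH(X_i|\mathbf U,S^i).\tag{7}$$
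The last sum is at most $\sum_iH(X_i|S_i)$, and (5)–(7) give the claim. ∎

**Corollary 1.** If $\min_ad(x,a)=0$ for every $x$, then for all $D>0$,
$$R_0(D)\le R_K(D)\le R_0(D)+\Big(4+\frac{8\bar d\ln|\mathcal X|}{D}\Big)\frac1L\sum_iH(X_i|S_i).$$

*Proof:* Let $-\lambda$ be a subgradient of $R_K$ at $D$. Then $\lambda D\le R_K(0)\le\ln|\mathcal X|$. If $\lambda=0$, then $R_K(D)=0$. Otherwise $R_K(D)-R_0(D)\le F_K(\lambda)-F_0(\lambda)$, and Proposition 1 and Lemma 1 apply. ∎

*Remark 1:* The scheme uses the encoder designed for noiseless feedforward. Only the decoder needs to know $K$. The next result shows that, for the worst source and small symmetric noise, redesigning the encoder does not improve the constant.

**Proposition 2.** Let $|\mathcal X|\ge2$ and $\lambda>0$. As $\epsilon\to0$, every limit point of
$$\frac{1}{h(\epsilon)}\,\sup_{L,P}\,[F_\epsilon(\lambda)-F_0(\lambda)]$$
lies in $[c(\lambda+),c(\lambda)]$. In particular, the ratio converges to $c(\lambda)$ for all but countably many $\lambda$.

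*Proof:* The upper bound follows from Proposition 1, since $H(X_i|S_i)\le h(\epsilon)+\epsilon\ln|\mathcal X|$. The lower bound is proved in Appendix B. The last statement follows from the monotonicity of $c(\lambda)/\lambda$. ∎

## III. Special Cases and Examples

In this section, the source is binary and the distortion is Hamming. The noise bits $N_i$ are i.i.d. $\mathrm{Bern}(\epsilon)$ with $0<\epsilon<1/2$, and $S_i=X_i\oplus N_i$.

### A. Binary Block-Feedforward

For $0<D<1/2$, define
$$\lambda_D=\ln\frac{1-D}{D},\qquad c_D=\frac{(\frac12-D)\lambda_D}{\ln2-h(D)}.$$

**Lemma 3.** We have $c(\lambda_D)=c_D$. Moreover, $c(\lambda)$ is increasing in $\lambda$ and exceeds $2$.

*Proof:* With $z=1-2D$, the numerator and denominator of $c_D$ are
$$\sum_{n\ge1}\frac{z^{2n}}{2n-1}\quad\text{and}\quad\sum_{n\ge1}\frac{z^{2n}}{2n(2n-1)}.$$
The ratio $2n$ of the coefficients increases with $n$. Hence $c_D$ increases with $z$, from the limit $2$ at $z=0$.

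Identify a distribution with its probability $p$ of a one. Solving (2) gives $\mathcal M_{\lambda_D}=[0,D]\cup[1-D,1]$. Taking $\pi$ uniform on $\{D,1-D\}$ shows that $c(\lambda_D)\ge c_D$.

For the reverse inequality, let $\psi(p)=c_Dh(p)-\lambda_D\min(p,1-p)$. This function is symmetric about $1/2$, concave on $[0,1/2]$ and increasing on $[0,D]$, and $\psi(D)=\psi(1/2)$. Replacing it by the constant $\psi(D)$ on $[D,1-D]$ therefore gives a concave function $\tilde\psi\le\psi$. For $\pi$ with values in $\mathcal M_{\lambda_D}$,
$$E\psi(\pi)=E\tilde\psi(\pi)\le\tilde\psi(E\pi)\le\psi(E\pi),$$
which is (3) with $c=c_D$. ∎

Let $\Delta(D,\epsilon)=\sup_{L,P}[R_\epsilon(D)-R_0(D)]$ be the worst-case rate loss.

**Proposition 3.** Fix $\kappa\in(0,1/2)$. As $\epsilon\to0$,
$$\Delta(D,\epsilon)=(1+o(1))\,c_D\,\epsilon\ln\frac D\epsilon\tag{8}$$
uniformly over $\epsilon^{1-\kappa}\le D\le\frac12-\kappa$. Moreover,
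$$\sup_D\Delta(D,\epsilon)=(1+o(1))\,\frac{\epsilon\ln^2(1/\epsilon)}{8\ln2},\tag{9}$$
and this value is asymptotically attained at $D=\sqrt\epsilon$.

*Proof:* See Appendix B for the lower bounds and Appendix C for the upper bounds. ∎

*Remark 2:* In bits, (9) is asymptotic to $\frac18\epsilon\log_2^2(1/\epsilon)$. For fixed $D$, (8) reads $\Delta(D,\epsilon)\sim c_Dh(\epsilon)$. For example, $c_{0.25}\approx2.10$ and $c_{0.01}\approx3.53$. Thus small noise can cost more than twice the rate $h(\epsilon)$ that would remove it if the decoder could wait.

### B. Zero Rate

Without a message there is no margin, and the linear dependence on $h(\epsilon)$ fails. Let $\Pi_0$ and $\Pi_\epsilon$ be the least error probabilities, averaged over the block, of predicting $X_i$ from $X^{i-1}$ and from $S^{i-1}$, respectively.

**Proposition 4.** Let $\beta\in(0,1/2)$ solve $h(\beta)+h(\epsilon)=\ln2$. Then
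$$\sup_{L,P}\,(\Pi_\epsilon-\Pi_0)=\tfrac12-\beta,$$
which is asymptotic to $\sqrt{h(\epsilon)/2}$ as $\epsilon\to0$.

*Proof:* See Appendix D. ∎

### C. Action-Independent Side Information

Inequality (7) relies on the decoder observing the same symbols that it estimates. Suppose instead that $Y_i=Z_i\oplus N_i$, where the bits $Z_i$ are arbitrary functions of $X^L$. By [1, Sec. III-B], formula (1) holds with codetrees $u_i(Y^i)$. Define $F_\epsilon$ and $F_0$ accordingly.

**Proposition 5.** Fix $\lambda>0$. The supremum of $F_\epsilon(\lambda)-F_0(\lambda)$ over $L$, $P$ and the functions $Z_i$ is $\Theta(\sqrt{h(\epsilon)})$ as $\epsilon\to0$.

*Proof:* See Appendix E. ∎

The same order arises in interactive channel coding [12], from a similar balance between the cost of parity checks and the time spent on a wrong branch.

### D. Controllable Feedforward

When the side information depends on actions, the loss need not vanish uniformly in $L$.

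*Example 1:* The decoder takes a cost-free binary action $A_i$ based on the message and $Y^{i-1}$. For $i\ge2$, it receives $Y_i=S_{i-1}$ if $A_{j+2}=X_j$ for all $j\le i-2$, and a blank otherwise. Without noise, it can echo each symbol it receives, so the rate-distortion function is $R_0(D)$. With noise, we show that the side information becomes useless as $L\to\infty$.

By [1, Prop. 1], the optimal rate is the minimum of $\frac1LI(X^L;\mathbf J)$ under the distortion constraint. Here the codetree $\mathbf J$ specifies both actions and estimates, and $N^L$ is independent of $(X^L,\mathbf J)$.

Let $T$ be the first $j\le L-2$ with $A_{j+2}\ne X_j$, and let $T=L-1$ if there is none. Let $B_j$ indicate that $j\le T$ and that $X_j$ differs from its most probable value given $(\mathbf J,X^{j-1})$.

The event $\{T\ge j\}$ is determined by $(\mathbf J,X^{j-1},N^{j-1})$. Given these variables, let $m\le1/2$ be the probability of the less likely value of $X_j$. Any guess of $X_j$ from $S_j$ then errs with probability at least $\min(\epsilon,m)\ge2\epsilon m$. Thus $\Pr[T=j]\ge2\epsilon\,EB_j$ for $j\le L-2$, and
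$$\sum_jEB_j\le\frac1{2\epsilon}+1\le\frac1\epsilon.$$

The variables $(\mathbf J,N^L,T,B^L)$ determine $X^T$, hence $Y^L$, hence $\hat X^L$. For $L\ge2/\epsilon$, it follows that
$$\frac1LI(X^L;\mathbf J)\ge\frac1LI(X^L;\hat X^L)-\frac{\ln L}{L}-h\Big(\frac1{\epsilon L}\Big).$$
So the optimal rate is within $o(1)$ of the rate without side information.

For instance, let the source consist of fair bits, each repeated twice, and let $D=1/4$. The optimal rate is zero without noise. For every $\epsilon\in(0,1/2)$, it tends to $\frac12(\ln2-h(1/4))>0$ as $L\to\infty$.

## IV. Concluding Remarks

Three classes of side information in the model of [1] respond differently to small noise. In the binary case, the worst-case loss has order $h(\epsilon)$ for block-feedforward and $\sqrt{h(\epsilon)}$ for general action-independent side information, both at a fixed slope. With actions it has order one.

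The sources that attain our constants are not stationary within a block. We have not determined the best constants for stationary sources with unrestricted feedforward, or for erasure noise.

## Appendix A: Proof of Lemma 1

Let $\pi,\pi'$ be i.i.d. with values in $\mathcal M_\lambda$, and let $A,A'$ be their letters in (2). Draw $X$ from $\pi$ and set
$$v=e^{-\lambda[d(X,A')-d(X,A)]},\qquad f(v)=v-1-\ln v.$$
Then $Ev\le1$ and $v\ge e^{-\lambda\bar d}$. Since $A'$ is independent of $X$,
$$\lambda g(\pi)\le E[-\ln v]=E[1-v]+Ef(v).$$

If $X$ were instead drawn from $E\pi$, independently of $(\pi,\pi')$, then $2/(1+v)$ would have mean one by symmetry. The divergence of the true joint law from this one is $\mathcal I(\pi)$. Hence DV gives
$$\mathcal I(\pi)\ge E\ln\frac2{1+v}=\frac12E[1-v]+Ef\Big(\frac{1+v}2\Big).$$

As $E[1-v]\ge0$, it suffices to show that $f(v)\le(4+8\lambda\bar d)f(\frac{1+v}2)$. For $v\ge1$ the factor $4$ suffices, because $f(1+z)/z^2$ decreases in $z$. For $v=1-y<1$, the series $f(1-y)=\sum_{n\ge2}y^n/n$ gives
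$$f(v)\le y^2\Big(\frac12+\ln\frac1v\Big),\qquad f\Big(\frac{1+v}2\Big)\ge \frac{y^2}8.$$
The claim follows since $\ln(1/v)\le\lambda\bar d$. ∎

## Appendix B: Lower Bounds in Propositions 2 and 3

The source has a long i.i.d. *head*, in which a channel error cannot be located, and a short *tail*, whose statistics are a random function of the head. Errors in a block are so rare that protecting against them costs more than it saves.

### 1) Construction

Identify $\mathcal X$ with a cyclic group, so that $S_i=X_i+N_i$ with $N^L$ independent of $(X^L,\mathbf U)$. Let $k=\lfloor1/(\epsilon\Lambda^3)\rfloor$. Let $\mathcal E$ be the event that exactly one of $N_1,\dots,N_k$ is nonzero, and let $\eta=\Pr[\mathcal E]\sim k\epsilon$.

Choose $\mu>0$, a distribution $p_0\in\mathcal M_\mu$ and a random $\pi$ with values in $\mathcal M_\mu$. These may depend on $\epsilon$. Write $q=E\pi$, $g=g(\pi)$ and $\mathcal I=\mathcal I(\pi)$. For $X$ drawn from $\pi$, the variable $\ln(\pi(X)/q(X))$ has mean $\mathcal I$. Let $\sigma^2$ be its variance.

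The head $X^k$ is i.i.d. $p_0$. Let $w(\cdot|s)$ be its law given $\mathcal E$ and $S^k=s$. We assume that, as $\epsilon\to0$:

- (a) $g$ and $\mathcal I$ are bounded away from zero, and $\sigma^2$ is bounded;
- (b) for some $M\le k$ with $M\to\infty$, we have $\Pr[\max_xw(x|S^k)\le1/M\mid\mathcal E]\to1$.

Fix $\gamma\in(0,1)$. Set $t=\lfloor(1-\gamma)(\ln M)/\mathcal I\rfloor$ and $L=k+t$. Then $t=O(\Lambda)$, so
$$\eta/L\sim\epsilon,\qquad\eta t=O(\Lambda^{-2}).\tag{10}$$

Draw a table of independent copies $\pi_j(x)$ of $\pi$, for $j\le t$ and $x\in\mathcal X^k$. Given $X^k=x$, the tail symbols $X_{k+j}$ are independent with laws $\pi_j(x)$. With clean feedforward and no message, the least total distortion is
$$V_0=k\ell(p_0)+V_{\rm tail},\qquad V_{\rm tail}=\sum_jE\ell(\pi_j(X^k)).$$

**Lemma 4.** Under (a) and (b), the table can be chosen so that every random codetree $\mathbf U$, with $I=I(X^L;\mathbf U)$, has total distortion under noisy feedforward
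$$V\ge V_0-\frac I\mu+\eta t\Big(g-o(1)-\bar d\sqrt{I/2}\Big).\tag{11}$$
The $o(1)$ term does not depend on $\mathbf U$.

*Proof:* We first choose the table by a soft-covering argument, as in [11]. Given $\mathcal E$ and $S^k=s$, the tail has law
$$Q_s=\sum_xw(x|s)\Phi_x,\qquad\Phi_x=\pi_1(x)\otimes\cdots\otimes\pi_t(x).$$
Its mean over tables is $q^{\otimes t}$.

Suppose that $\max_xw(x|s)\le1/M$. Split each $\Phi_x(y)$ according to whether it exceeds $M^{1-\gamma/2}q^{\otimes t}(y)$. By Chebyshev's inequality, the part above this threshold has expected total mass at most $4t\sigma^2/(\gamma\ln M)^2$. The remaining part of $Q_s(y)$ has variance at most $M^{-\gamma/2}q^{\otimes t}(y)^2$, because the $\Phi_x$ are independent. Hence
$$E\,\|Q_s-q^{\otimes t}\|_{\rm TV}\le\frac{4t\sigma^2}{(\gamma\ln M)^2}+\frac12M^{-\gamma/4}=o(1).$$

If the tail had law $q^{\otimes t}$, every fixed codetree would incur tail distortion at least $t\ell(q)$. Under $Q_s$, it therefore incurs at least $t\ell(q)-t\bar d\,\|Q_s-q^{\otimes t}\|_{\rm TV}$. Also, $V_{\rm tail}$ has mean $tE\ell(\pi)$ over tables. Using (b), we can thus fix a table for which every fixed codetree has expected tail distortion, given $\mathcal E$, at least
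$$V_{\rm tail}+t(g-o(1)).\tag{12}$$

We now bound the benefit of the message. Every conditional law $P_{X_i|X^{i-1}}$ lies in $\mathcal M_\mu$. Let $a_i(X^{i-1})$ be its letter in (2). For a fixed codetree and a fixed noise sequence, $\hat X_i$ is a function of $X^{i-1}$. Applying (2) successively gives, for every $r\le L$,
$$E\exp\Big(-\mu\sum_{i\le r}[d(X_i,\hat X_i)-d(X_i,a_i)]\Big)\le1.$$
Apply DV to $P_{X^L\mathbf U}$ and $P_{X^L}P_{\mathbf U}$. It follows that, for every noise sequence $n^L$,
$$\sum_{i\le r}E[d(X_i,\hat X_i)\mid N^L=n^L]\ge\sum_{i\le r}E\,d(X_i,a_i)-\frac I\mu.\tag{13}$$

Outside $\mathcal E$, use (13) with $r=L$. On $\mathcal E$, use it with $r=k$ for the head. For the tail on $\mathcal E$, Pinsker's inequality shows that making $\mathbf U$ independent of $X^L$ changes the expected distortion by at most $t\bar d\sqrt{I/2}$, after which (12) applies. Adding these contributions gives (11). ∎

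### 2) Proposition 2

Fix $\mu>\lambda$ and any $\pi$ with values in $\mathcal M_\mu$ and $g>0$. (If there is none, then $c(\mu)=0$ and the bound below is trivial.) Condition (a) holds.

The set $\mathcal M_\mu$ contains a distribution $p_0$ with full support. Indeed, by (4), any optimal posterior for the uniform source with $L=1$ will do. Let $p_{\min}$ be its least entry. Given $\mathcal E$ and $S^k$, there are at least $k$ possible heads, and their probabilities differ by factors of at most $p_{\min}^{-2}$. So (b) holds with $M=kp_{\min}^2$, and $\ln M\sim\Lambda$.

By (11),
$$I+\lambda V-\lambda V_0\ge\lambda\eta t(g-o(1))+\Big(1-\frac\lambda\mu\Big)I-\lambda\eta t\bar d\sqrt{I/2}.$$
The last two terms sum to at least $-O((\eta t)^2)$, uniformly in $I$. Since $LF_0(\lambda)\le\lambda V_0$, (10) gives
$$F_\epsilon(\lambda)-F_0(\lambda)\ge(1-\gamma-o(1))\,\frac{\lambda g}{\mathcal I}\,\epsilon\Lambda.$$
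Recall that $h(\epsilon)\sim\epsilon\Lambda$. Letting $\gamma\to0$ and taking the supremum over $\pi$ bounds the lower limit of the ratio by $\lambda c(\mu)/\mu$ from below. Finally, let $\mu\downarrow\lambda$. ∎

### 3) Proposition 3

Let $D=D(\epsilon)$ be arbitrary in the stated range. Take $\mu=\lambda_D$, $p_0=\mathrm{Bern}(D)$, and $\pi$ uniform on $\{D,1-D\}$. Then
$$g=\tfrac12-D,\qquad\mathcal I=\ln2-h(D),\qquad\sigma^2=D(1-D)\lambda_D^2,$$
so (a) holds.

Given $\mathcal E$ and $S^k=s$, the most likely error positions are the ones of $s$, and they are equally likely. Since $kD\to\infty$, condition (b) holds with $M=kD/2$. Moreover, $\ln M\sim\ln(D/\epsilon)$.

For every table $V_0=LD$, so $R_0(D)=0$. If $V\le LD$, then (11) gives
$$I\ge\mu\eta t\big(g-o(1)-\sqrt{I/2}\big).$$
Here $\mu\le\Lambda$, so $\mu\eta t\to0$ by (10). Either $I\ge\mu\eta t$, or $I=o(1)$. In both cases $I\ge\mu\eta t(g-o(1))$. Therefore
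$$R_\epsilon(D)\ge(1-\gamma-o(1))\,c_D\,\epsilon\ln(D/\epsilon).$$
Letting $\gamma\to0$ proves the lower bound in (8). Taking $D=\sqrt\epsilon$ proves the lower bound in (9). ∎

## Appendix C: Upper Bounds in Proposition 3

Let $\phi(p)=h(p)+h(\epsilon)-h(p*\epsilon)$, which is $H(X|S)$ for $X\sim\mathrm{Bern}(p)$. It is concave and symmetric, with $\phi(0)=0$. Fano's inequality gives
$$H(X^L)/L-h(D)\le R_0(D)\le R_\epsilon(D)\le H(X^L)/L\quad(0\le D\le\tfrac12).\tag{14}$$

*A non-asymptotic bound.* We claim that, for $0<D_1<D<1/2$,
$$\lambda_{D_1}(D-D_1)\ge c_{D_1}\phi(D)\quad\Longrightarrow\quad\Delta(D,\epsilon)\le B:=c_{D_1}\phi(D).\tag{15}$$

By (14), $R_\epsilon(D)\le R_0(0)$, so we may assume that $R_0(0)>R_0(D)+B$. Choose $D_0\in(0,D)$ with $R_0(D_0)=R_0(D)+B$. Let $-\lambda$ be a subgradient of $R_0$ at $D_0$, so that $\lambda(D-D_0)\ge B$. A random codetree attaining $R_0(D_0)$ has distortion $D_0$ and attains $F_0(\lambda)$. By Lemma 2, $D_0\le1/(1+e^\lambda)$.

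We next verify that
$$c(\lambda)\phi(D)\le\lambda(D-D_0).\tag{16}$$
If $\lambda\le\lambda_{D_1}$, the left side is at most $B$ by Lemma 3. If $\lambda>\lambda_{D_1}$, then $D_0<D_1$ and $c(\lambda)/\lambda\le c_{D_1}/\lambda_{D_1}$, so (16) follows from the hypothesis in (15).

Apply the proof of Proposition 1 to this codetree. We have $H(X_i|\mathbf U,S^i)=E\phi(\ell(q_i))$. Hence (6), (7), Jensen's inequality and (16) give
$$D_K-D_0\le\frac{c(\lambda)}\lambda\phi(D_K)\le(D-D_0)\frac{\phi(D_K)}{\phi(D)}.$$
If $D_K>D$, concavity bounds the right side by $(D-D_0)D_K/D<D_K-D_0$, a contradiction. Thus $D_K\le D$, and (5) gives $R_\epsilon(D)\le R_0(D_0)$. This proves (15).

*Asymptotics.* Let $\epsilon\le D<1/2$ and $\theta=D*\epsilon\le2D$. By concavity,
$$h(\theta)-h(D)\ge(\theta-D)h'(\theta)\ge\epsilon(1-2\theta)\ln\frac1{2\theta}\ge\epsilon\Big(\ln\frac1{4D}-\frac1e\Big).$$
Together with $h(\epsilon)\le\epsilon(\Lambda+1)$, this gives $\phi(D)\le\epsilon[\ln(D/\epsilon)+3]$. In particular, $\phi(D)/D\to0$ uniformly over $\epsilon\sqrt\Lambda\le D<1/2$.

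Fix $\xi\in(0,1)$ and set $D_1=(1-\xi)D$. The ratio $c_{D_1}/\lambda_{D_1}$ is bounded by a constant depending only on $\xi$. So, for small $\epsilon$, (15) applies throughout this range.

The function $c_D$ is continuous, tends to $2$ as $D\to1/2$, and equals $\frac{\ln(1/D)}{2\ln2}+o(1)$ as $D\to0$. Hence $c_{(1-\xi)D}/c_D\to1$ uniformly in $D$ as $\xi\to0$. We conclude that
$$\Delta(D,\epsilon)\le(1+o(1))\,c_D\,\epsilon\ln(D/\epsilon)$$
uniformly over $\epsilon\sqrt\Lambda\le D<1/2$. This completes the proof of (8).

On the same range,
$$c_D\ln\frac D\epsilon\le\frac{\ln(1/D)\,\ln(D/\epsilon)}{2\ln2}+O(\Lambda)\le\frac{\Lambda^2}{8\ln2}+O(\Lambda),$$
because the two logarithms sum to $\Lambda$. For $D<\epsilon\sqrt\Lambda$, (14) gives $\Delta\le h(D)=O(\epsilon\Lambda^{3/2})$. For $D\ge1/2$, we have $\Delta=0$. This proves (9). ∎

## Appendix D: Proof of Proposition 4

*Upper bound.* Take $\mathbf U$ constant in the definitions of $p_i$ and $q_i$. Given $S^{i-1}$, let $a=\ell(q_i)$ and $b=E[\ell(p_i)|S^{i-1}]$, so that $b\le a\le1/2$. By concavity of $h$,
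$$H(q_i)-E[H(p_i)|S^{i-1}]\ge h(a)-h(b)\ge\ln2-h\big(\tfrac12-(a-b)\big).$$
The right side is convex in $a-b$. Inequality (7) does not require $\mathbf U$ to be optimal, so averaging gives
$$\ln2-h\big(\tfrac12-(\Pi_\epsilon-\Pi_0)\big)\le h(\epsilon).$$
Hence $\Pi_\epsilon-\Pi_0\le\frac12-\beta$.

*Lower bound.* Let $G$ be a uniformly random binary lower-triangular $L\times L$ matrix with unit diagonal. Define $X^L$ by $GX^L=Z^L$, with $Z_i$ i.i.d. $\mathrm{Bern}(\beta)$. For every $G$ we have $\Pi_0=\beta$ and $GS^L=Z^L\oplus GN^L$. Let $P_G$ denote the law of $S^L$ given $G$.

Condition on $(Z^L,N^L)$, and consider a pair $(z^L,n^L)$ in which $n^L$ first differs from $N^L$ at position $j+1$. It can produce the same $S^L$ only if $z^j=Z^j$, and then with probability at most $2^{j+1-L}$ over $G$. Therefore
$$E[P_G(S^L)\mid Z^L,N^L]\le2^{1-L}\sum_{j=0}^L2^jP(Z^j)P(N^j),$$
where the term $j=L$ covers $n^L=N^L$.

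The logarithms of the summands form a zero-mean random walk with bounded steps, whose expected maximum is $O(\sqrt L)$. By Jensen's inequality, $H(S^L|G)\ge L\ln2-O(\sqrt L)$. Fix a matrix $G$ that meets this bound.

A predictor of $X_i$ with error probability $p$ predicts $S_i$ with error probability $p*\epsilon$. Thus $H(S^L)\le Lh(\Pi_\epsilon*\epsilon)$, which forces $\Pi_\epsilon\to1/2$ as $L\to\infty$. ∎

## Appendix E: Proof of Proposition 5

Let $k$ be a power of two with $\Lambda\le k^2\epsilon\le4\Lambda$. Both $k\epsilon$ and $\Lambda/k$ then have order $\sqrt{h(\epsilon)}$.

*Upper bound.* We use sequential random binning (cf. [13]). For each $j\le L/k$, the encoder supplements the optimal noiseless codetree with $b=\lceil6\Lambda/\ln2\rceil$ random parity checks of $Z^{jk}$. This adds rate $O(\Lambda/k)$.

At time $i$, with $j=\lfloor i/k\rfloor$, the decoder finds a lightest noise sequence $n^{jk}$ consistent with the first $j$ groups of checks. It assumes that no later errors occurred, and applies the noiseless codetree to the resulting estimate of $Z^i$.

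Let $w_r$ be the weight of the last $rk$ entries of $N^{jk}$. Consider the competitors of no greater weight that first differ from $N^{jk}$ in the $r$-th most recent segment of length $k$. There are at most $k^{w_r}(1+1/k)^{rk}\le k^{w_r}e^r$ of them, and each passes the checks with probability $2^{-rb}$. Since $Ek^{w_r}\le e^{rk^2\epsilon}\le e^{4r\Lambda}$, the estimate of $Z^i$ is wrong with probability at most
$$k\epsilon+\sum_{r\ge1}e^{r(1-2\Lambda)}=O(k\epsilon).$$
Some fixed choice of checks therefore adds average distortion $O(k\epsilon)$.

*Lower bound.* Let $L=2k$. The head $X^k$ is uniform, and its positions are indexed by the vectors $v\in\mathbb F_2^{\log_2k}$. The tail lists the $k$ linear functionals of $\sum_vX_vv$. Heads at distance two thus have tails at distance $k/2$. Let $Z_i=X_i$ on the head and $Z_i=0$ on the tail. Then $F_0(\lambda)=0$.

Fix a codetree. Call a pair $(x,y)$ of $k$-bit words at distance one *good* if the expected tail distortion, given $X^k=x$ and $Y^k=y$, is less than $k/4$. By the triangle inequality, each $y$ lies in at most one good pair. So at most a fraction $2/k$ of the heads lie in $k/2$ or more good pairs. For small $\epsilon$, every other head has expected total distortion at least
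$$\frac k2\cdot\epsilon(1-\epsilon)^{k-1}\cdot\frac k4\ge\frac\Lambda{16}.$$

Let $\rho(x^L,\mathbf u)$ be the total distortion averaged over the noise. For any $\mathbf U$, DV now gives
$$I(X^L;\mathbf U)+\lambda E\rho(X^L,\mathbf U)\ge-\ln\Big(\frac2k+e^{-\lambda\Lambda/16}\Big)=\Omega(\Lambda).$$
Dividing by $L=2k$ completes the proof. ∎
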